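# Linear, almost linear or quadratic: how many pairs does an empirical pairwise loss need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for training on a subsample of pairs depend on the complexity of the model or on the geometry of a particular loss. We determine how many weighted pairs are needed to reproduce a bounded empirical pairwise loss within $\varepsilon$, simultaneously for all embeddings of $N$ observations. The answer is governed by the Rademacher complexity $\mathfrak R_k$ of the sections of the loss. If $\mathfrak R_k$ does not tend to zero, a constant fraction of all pairs is necessary. If it tends to zero, however slowly, $N^{1+o(1)}$ pairs suffice. If $\mathfrak R_k=O((\log k)^{-\beta})$ with $\beta>1$, then $O(N)$ pairs suffice, and this fails for $\beta=1$. One explicit family of designs, independent of the loss and of the data, attains these upper bounds. For losses of pseudo-dimension $d$ and small $\varepsilon$, the worst-case budget is $N\varepsilon^{-\Theta(d)}$. In contrast, Horvitz–Thompson estimation under Poisson or negatively associated pair sampling can require $N^{2-O(1/d)}$ pairs, whatever the inclusion probabilities.

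## 1 Introduction

Can one choose a small set of pairs once, and then train any model on it as if all pairs were available? In ranking, metric learning and contrastive learning, a model sends each observation $Z_i$ to a point $x_i=\phi_\theta(Z_i)$ of a space $\mathcal X$, such as a score or an embedding together with a label. It is fitted by minimizing

$$
\widehat U_N(\mathbf x)=\frac1{\bar N}\sum_{i<j}\ell(x_i,x_j),\qquad \bar N=\frac{N(N-1)}2. \tag{1}
$$

Davy, Clémençon and Laclau [1] replace (1) by a Horvitz–Thompson (HT) estimator computed from a survey sample of pairs. They argue that pairs should be sampled directly, and that $cN$ of them can stand in for all $\bar N$. Their bound on the sampling error involves a covering number of the parameter space. It is therefore uninformative for a network rich enough to place the observations almost anywhere in $\mathcal X$. Such a network may fit the sampled pairs and ignore the others.

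We remove the model from the question by requiring accuracy at every $\mathbf x\in\mathcal X^N$. The number of pairs needed is then a property of the loss alone. We show that its exponent is either $1$ or $2$ for every nonconstant bounded loss, and we locate the threshold for an exactly linear budget.

**Contributions.**

(i) (Sec. 3.1) Every bounded loss needs either $\Omega(N^2)$ or at most $N^{1+o(1)}$ pairs. A weak summability condition gives $O(N)$. The same explicit designs work for all losses.

(ii) (Sec. 3.2) We prove a lower bound of the same form as the upper bound. It shows that the $o(1)$ cannot be quantified, and that the summability condition is sharp up to an iterated logarithm. For finite pseudo-dimension we find the dependence on $\varepsilon$ up to a constant factor in the exponent.

(iii) (Sec. 3.3–4) The resulting learning guarantee has a sampling term that does not depend on the model. The Poisson and rejective plans of [1] cannot provide it, with any auxiliary information.

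**Related work.** Incomplete $U$-statistics go back to Blom [2]. Recent work on fixed designs treats one kernel at a time [3, 4], and the uniform bounds of [1, 5] involve the complexity of the model.

Guarantees over all embeddings are known for particular losses. For random pairs or triplets they follow from dimension or margin bounds [6, 7, 8]. Spectral expanders handle Euclidean distances [9] and bounded positive semidefinite kernels [10]. For general matrices the bound of [10] degrades with the nuclear norm. Sparse designs are also known for predicates on finite domains [11] and for geometric overlap problems [12]. The closest results are the super-expanders of Lafforgue [13] and of Mendel and Naor [14]. Lafforgue's theorem covers the bilinear pairing of a Banach space of nontrivial type, a case in which $\mathfrak R_k$ decays polynomially. We assume no linear or metric structure, and we know of no earlier classification of all bounded losses.

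Several tools are borrowed. We use the zig-zag product [15], which [14] applies to general kernels, and a hybrid argument in the style of [16]. Chaining comparisons with summable errors follows [13, 17]. Randomizing a matrix so that only its rank remains comes from [18]. The idea of encoding arbitrary patterns at constant rate was suggested by [19]. The induced matchings of Lemma 4 are those of Fischer et al. [20], and limited independence was used for $\varepsilon$-approximations in [21]. The new step is to plant these patterns in random low-rank perturbations, which turns a Rademacher bound into a sparse design.

## 2 Background and preliminaries

### 2.1 Pair designs and Horvitz–Thompson estimation

A *loss* is a symmetric function $\ell:\mathcal X^2\to[0,1]$ on an arbitrary set. A *design* $\mathcal D$ is a family of real weights $(w_{ij})_{i<j}$. Its *size* is the number of nonzero weights. Put

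$$
\bar U_{\mathcal D}(\mathbf x)=\sum_{i<j}w_{ij}\,\ell(x_i,x_j),\qquad
\operatorname{err}_\ell(\mathcal D)=\sup_{\mathbf x\in\mathcal X^N}\big|\bar U_{\mathcal D}(\mathbf x)-\widehat U_N(\mathbf x)\big|.
$$

The *pair budget* $\bar n_\ell(N,\varepsilon)$ is the least size of a design with $\operatorname{err}_\ell(\mathcal D)\le\varepsilon$.

A survey plan draws a random set $\bar S$ of pairs with inclusion probabilities $\bar\pi_{ij}>0$. Its HT estimator is the random design $w_{ij}=\mathbb I\{(i,j)\in\bar S\}/(\bar N\bar\pi_{ij})$. Lower bounds on $\bar n_\ell$ apply to every realization of every plan.

### 2.2 Complexity of a pairwise loss

The *sections* of $\ell$ are the functions $\ell(x,\cdot)$. With independent uniform signs $\xi_i$, define

$$
\mathfrak R_k=\mathfrak R_k(\ell)=\sup_{y_1,\dots,y_k\in\mathcal X}\ \mathbb E\,\sup_{x\in\mathcal X}\frac1k\sum_{i=1}^k\xi_i\,\ell(x,y_i).
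$$

Averaging over the ways of omitting one index shows that $\mathfrak R_k$ is nonincreasing. The *pseudo-dimension* of $\ell$ is the VC dimension of the sets $\{(y,t):\ell(x,y)>t\}$, $x\in\mathcal X$. Neither quantity involves the model $\phi_\theta$.

**Example 1: margin losses.** Let $x=(u,y)$ consist of a unit vector, in any dimension, and a label. Let $\ell=\psi(\langle u,u'\rangle+3\,\mathbb I\{y=y'\})$, where $\psi$ is $L$-Lipschitz. The argument of $\psi$ is an inner product of vectors of norm $2$, so the contraction principle gives $\mathfrak R_k\le4L/\sqrt k$. After rescaling, the hinge loss used on Cora in [1] has this form.

**Example 2: threshold losses.** The ranking loss, and the false-acceptance indicator in a fixed embedding dimension, have finite pseudo-dimension. The equality loss $\ell_=(i,j)=\mathbb I\{i=j\}$ on $\mathbb N$ has pseudo-dimension $1$. It is an inner product of unit vectors, so $\mathfrak R_k(\ell_=)\le k^{-1/2}$.

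## 3 Pair budgets & $U$-statistics

All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants.

### 3.1 One family of designs for all losses

**Theorem 1 (Pair budget of a bounded loss).** *Let $\ell$ be any loss.*

1. *If $\mathfrak R_k\not\to0$, there is $\varepsilon>0$ such that $\bar n_\ell(N,\varepsilon)\ge\bar N/4$ for all $N\ge2$.*
2. *If $\mathfrak R_k\to0$, then $\bar n_\ell(N,\varepsilon)\le N^{1+o(1)}$ for every $\varepsilon>0$.*
3. *If*
$$
\sum_{i\ge2}\mathfrak R_{2^i}\log i<\infty, \tag{2}
$$
*then $\bar n_\ell(N,\varepsilon)=O(N)$ for every $\varepsilon>0$.*
4. *If $\ell$ is not constant, there is $\varepsilon>0$ such that, for large $N$, every design of error at most $\varepsilon$ involves at least $N/2$ observations. In particular $\bar n_\ell(N,\varepsilon)\ge N/4$.*

Condition (2) holds when $\mathfrak R_k=O((\log k)^{-\beta})$ for some $\beta>1$, and hence under any polynomial decay. Both upper bounds come from the following nonasymptotic inequality.

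**Theorem 2 (Universal design).** *There is an absolute constant $a_0$ with the following property. For all integers $N\ge2$ and $a\ge a_0$, with $\Delta=2^{2^a}$, there is an explicit design $\mathcal D_{N,a}$ of size at most $2\Delta^2N$ such that every loss satisfies*

$$
\operatorname{err}_\ell(\mathcal D_{N,a})\le C\sum_{a<j\le\log_2\log_2N+3}\Big(\mathfrak R_{2^{t_j}}(\ell)+2^{-t_j/2}\Big),\qquad t_j=\Big\lfloor\frac{cj}{\log j}\Big\rfloor. \tag{3}
$$

*The weights are nonnegative and sum to one.*

Each term of (3) is the price of replacing the number of partners per observation by its square root. Relabelling the observations uniformly at random preserves (3) and makes the estimator unbiased.

The basic step identifies observations with matrices over $\mathbb F_2$ and pairs two of them when their difference has low rank. Suppose the mean loss differed noticeably between two ranks whose ratio is a suitable constant. We show that every sign pattern can be written using these two ranks. The sections of $\ell$ would then correlate with random signs, which $\mathfrak R_k$ forbids.

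### 3.2 Sharpness

The sum over scales in (3) is unavoidable.

**Theorem 3 (Every scale has a price).** *Let $\eta_1\ge\eta_2\ge\cdots$ tend to $0$, with $\sum_j\eta_j=\infty$. There is a loss with $\mathfrak R_{4^h}\le\eta_h+C2^{-h/2}$ for all $h\ge1$ and the following property. If a design $\mathcal D$ has size $\bar n$, and the integers $1\le a\le b$ satisfy $20\bar n/N<2^{2^a}$ and $2^{2^b}\le N/10$, then*

$$
\operatorname{err}_\ell(\mathcal D)\ge\frac13\min\Big(1,\sum_{j=a}^b\eta_j\Big).
$$

Thus every nonsummable profile allows a superlinear budget, and only the factor $\log i$ in (2) remains in question.

**Corollary 1.**

1. *Some loss with $\mathfrak R_k=O(1/\log k)$ has $\bar n_\ell(N,1/4)\ge N\exp((\log N)^{0.4})$ for all large $N$.*
2. *For every sequence $n(N)=N^{1+o(1)}$, some loss with $\mathfrak R_k\to0$ has $\bar n_\ell(N,1/4)>n(N)$ for all large $N$.*

For finite pseudo-dimension, the constant in front of $N$ can be identified. The extremal example is as follows. For $s\ge2$, take the disjoint union of all finite graphs containing no complete bipartite subgraph $K_{s,s}$. Add a vertex $*$ adjacent only to itself. Let $\ell_s$ equal $0$ on adjacent vertices and $1$ otherwise.

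This loss has pseudo-dimension less than $2s$. Indeed, any $s$ points of a shattered set of size $2s$ would have at least $2^s\ge s$ common neighbours.

**Theorem 4 (Finite pseudo-dimension).**

1. *For all $d\ge1$, $\varepsilon\in(0,1)$ and $N\ge2$, one explicit design of size at most $(2d/\varepsilon)^{Cd}N$ has error at most $\varepsilon$ for every loss of pseudo-dimension at most $d$.*
2. *For $s\ge2$, $\varepsilon\le1/100$ and all large $N$, we have $\bar n_{\ell_s}(N,\varepsilon)\ge(100\varepsilon)^{-(s+1)/2}N$.*

For $d\ge4$, $\varepsilon\le c/d$ and large $N$, the worst-case budget is therefore $N\varepsilon^{-\Theta(d)}$.

### 3.3 Designed pairs *vs* sampled pairs

By Theorem 1(4), forming all pairs from one subsample of observations costs $\Omega(N^2)$ for every nonconstant loss. This agrees with the preference for pairs expressed in [1]. However, sampling pairs directly can be almost as expensive.

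**Proposition 1.** *Fix $s\ge2$. For each $N$, consider a survey plan on pairs such that*

$$
\mathbb P(A\subset\bar S)\le\prod_{e\in A}\bar\pi_e\quad\text{for every set }A\text{ of pairs}. \tag{4}
$$

*Suppose its expected size is $o(N^{2-2/(s+1)})$, and let $\mathcal D$ be its HT design. For the loss $\ell_s$ there is a configuration $\mathbf x$, depending on $\bar S$, such that $\bar U_{\mathcal D}(\mathbf x)\to0$ and $\widehat U_N(\mathbf x)\to1$ in probability.*

Condition (4) holds for Poisson, rejective and all other negatively associated plans, with any link function. For the same loss, $O(N)$ designed pairs suffice. A plan whose HT estimator attains that budget must therefore include some groups of pairs together more often than independence would.

## 4 Pairwise learning based on designed pairs

Let $\{\phi_\theta:\theta\in\Theta\}$ be any family of maps into $\mathcal X$. Write $\widehat U_N(\theta)$ and $\bar U_{\mathcal D}(\theta)$ for the two averages at $\mathbf x=(\phi_\theta(Z_i))_{i\le N}$, and $U(\theta)$ for the population risk. As in [1], the deviation $\bar U_{\mathcal D}-U$ is the sum of a sampling error $\bar U_{\mathcal D}-\widehat U_N$ and a full-pair error $\widehat U_N-U$.

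**Corollary 2 (Model-free sample complexity).** *Suppose that $\ell$ satisfies (2), and let $\varepsilon>0$. There is a design with $O(N)$ pairs, depending only on $N$, $\varepsilon$ and $(\mathfrak R_k)$, such that the following holds for every dataset and every model. If $\bar\theta$ minimizes $\bar U_{\mathcal D}$ within $\delta$, then*

$$
\widehat U_N(\bar\theta)-\inf_\theta\widehat U_N(\theta)\le2\varepsilon+\delta,
$$

$$
U(\bar\theta)-\inf_\theta U(\theta)\le2\varepsilon+\delta+2\sup_\theta|\widehat U_N(\theta)-U(\theta)|.
$$

*If only $\mathfrak R_k\to0$, the same holds with $N^{1+o(1)}$ pairs.*

This follows at once from $\sup_\theta|\bar U_{\mathcal D}(\theta)-\widehat U_N(\theta)|\le\varepsilon$. The guarantee has no failure probability, so the same pairs can be reused across epochs, architectures and hyperparameter searches. The model enters only through the term that full-pair learning also pays.

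For comparison, take the loss $\ell_s$ and a model that realizes every configuration. The minimum of (1) is $0$, attained by sending every observation to $*$. Under the plans of Proposition 1, some asymptotic minimizer of the HT risk has full-pair risk tending to $1$.

## 5 Conclusion & perspectives

Whenever a vanishing fraction of the pairs can represent a bounded loss at all embeddings, almost linearly many pairs can. Linearly many suffice once the Rademacher complexity decays slightly faster than $1/\log k$. Reaching these budgets requires control of joint inclusions, beyond the choice of inclusion probabilities.

These results concern what is possible. The constants are far too large for direct use, and Theorem 4(2) shows that exponential dependence on $d$ cannot be avoided in general. Two questions remain open. The first is whether the factor $\log i$ can be removed from (2); it comes only from the number of vertices of the graph in Lemma 4. The second is whether auxiliary information can be combined with these designs to give relative error for sparse losses.

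## References

[1] L. Davy, S. Clémençon, C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

[2] G. Blom. Some properties of incomplete $U$-statistics. *Biometrika* 63, 1976.

[3] C. Miglioli, J. Awan. Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755, 2025.

[4] Z. T. Ke. Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048, 2026.

[5] S. Clémençon, I. Colin, A. Bellet. Scaling-up empirical risk minimization: optimization of incomplete $U$-statistics. *JMLR* 17, 2016.

[6] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[7] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.

[8] D. Arvanitakis, V. Chatziafratis, Y. Luo, K. Makarychev. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026.

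[9] K. Barhum, O. Goldreich, A. Shraibman. On approximating the average distance between points. *APPROX-RANDOM*, 2007.

[10] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826, 2023.

[11] E. Pelleg, S. Živný. Additive sparsification of CSPs. arXiv:2106.14757, 2021.

[12] J. Fox, M. Gromov, V. Lafforgue, A. Naor, J. Pach. Overlap properties of geometric expanders. *J. Reine Angew. Math.* 671, 2012.

[13] V. Lafforgue. Propriété (T) renforcée banachique et transformation de Fourier rapide. *J. Topol. Anal.* 1, 2009.

[14] M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.

[15] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Ann. of Math.* 155, 2002.

[16] R. Impagliazzo, N. Nisan, A. Wigderson. Pseudorandomness for network algorithms. *STOC*, 1994.

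[17] V. Lafforgue, M. de la Salle. Noncommutative $L^p$-spaces without the completely bounded approximation property. *Duke Math. J.* 160, 2011.

[18] Y. Ishai, E. Kushilevitz. Randomizing polynomials. *FOCS*, 2000.

[19] B. Applebaum, B. Arkis. On the power of amortization in secret sharing. *TCC*, 2018.

[20] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[21] M. Goodrich, E. Ramos. Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. *Discrete Comput. Geom.* 18, 1997.

[22] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.* 152, 2003.

## Organisation of the appendix

Appendix A lists the standard facts used and constructs the designs. Appendix B proves the results of Section 3.

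## A Notation and designs

### A.1 Standard facts

- **Massart's lemma.** For finite $T\subset[0,1]^k$, $\mathbb E\max_{v\in T}k^{-1}\sum_i\xi_iv_i\le\sqrt{2\log|T|/k}$.
- **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(M+1)^d$ traces on $M$ points.
- **Moments.** If $X_1,\dots,X_q\in[0,1]$ are independent and $p\ge2$, then $\|\sum_i(X_i-\mathbb EX_i)\|_p\le\sqrt{pq}$. This is symmetrization followed by Khintchine's inequality.
- **Local lemma.** Consider finitely many events of probability at most $p$, each mutually independent of all but fewer than $M$ of the others. If $epM\le1$, then with positive probability none occurs.
- **Covering numbers** [22, Theorem 1]. Points $y_1,\dots,y_k$ are *$\gamma$-shattered* if there are levels $r_i$ such that, for every sign vector $\xi$, some $x$ satisfies $\xi_i(\ell(x,y_i)-r_i)\ge\gamma$ for all $i$. Suppose that for each $\gamma>0$ such sets have bounded size. Then for each $\delta>0$, the $L^2(\mu)$ covering number of the sections at radius $\delta$ is bounded uniformly over finitely supported probability measures $\mu$.

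### A.2 Generators and the zig-zag product

An *$(n,\kappa)$-generator* is a family $g=(g_\sigma)_{\sigma\in\mathbb F_2^\kappa}$ of permutations of $\mathbb F_2^n$. We call $\sigma$ the seed. With $v,v',\sigma$ independent and uniform, set

$$
\operatorname{err}_\ell(g)=\sup_{\alpha,\beta:\,\mathbb F_2^n\to\mathcal X}\big|\mathbb E\,\ell(\alpha(v),\beta(g_\sigma v))-\mathbb E\,\ell(\alpha(v),\beta(v'))\big|.
$$

Adding unused bits to the seed does not change the error. A generator is *additive* if each $g_\sigma$ is a translation. Projecting an additive generator onto $n'\le n$ coordinates gives an $(n',\kappa)$-generator. Its error is no larger, because $\alpha$ and $\beta$ can be composed with the projection.

**Lemma 1.** *Let $g$ be an $(n,\kappa)$-generator and $f$ a $(\kappa,\kappa')$-generator. The maps*

$$
(v,u)\mapsto(g_{f_\tau u}v,\ f_{\tau'}f_\tau u),\qquad\tau,\tau'\in\mathbb F_2^{\kappa'},
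$$

*form an $(n+\kappa,2\kappa')$-generator with error at most $\operatorname{err}_\ell(g)+2\operatorname{err}_\ell(f)$.*

*Proof.* Put $\sigma=f_\tau u$ and $\tilde v=g_\sigma v$. For each $\tau$, the map $(v,u)\mapsto(\tilde v,\sigma)$ is a bijection. So the stated maps are permutations, and $(\tilde v,\sigma,\tau,\tau')$ is uniform. We make three replacements.

First condition on $(\tilde v,\tau)$. The first endpoint $(v,u)$ is a function of $\sigma$, and the second is a function of $f_{\tau'}\sigma$. Replacing $f_{\tau'}\sigma$ by an independent uniform $u'$ changes the mean loss by at most $\operatorname{err}_\ell(f)$.

The endpoints are now $(v,u)$ and $(g_{f_\tau u}v,u')$. Given $(v,u')$, they are functions of $u$ and of $f_\tau u$. Replacing $f_\tau u$ by an independent uniform $\sigma'$ costs at most $\operatorname{err}_\ell(f)$.

Finally, given $(u,u')$, replacing $g_{\sigma'}v$ by an independent uniform $v'$ costs at most $\operatorname{err}_\ell(g)$. The endpoints are now independent and uniform. ∎

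**Lemma 2.** *Let $a\ge1$ and $\Delta=2^{2^a}<N$. Suppose we are given an additive $(2^j,2^{j-2})$-generator $g^{(j)}$ for each $j>a$. These determine a design $\mathcal D$ of size at most $2\Delta^2N$, with nonnegative weights summing to one, such that for every loss*

$$
\operatorname{err}_\ell(\mathcal D)\le\frac4\Delta+4\sum_{a<j\le\log_2\log_2N+3}\delta_j,\qquad
\delta_j=\max\big(\operatorname{err}_\ell(g^{(j)}),\operatorname{err}_{\ell_=}(g^{(j)})\big).
$$

*Proof.* Let $n=\lceil\log_2(\Delta N)\rceil$ and $J=\lceil\log_2n\rceil$. Since $\Delta<N$, we have $a+2\le J\le\log_2\log_2N+3$. The integer $n'=n-\sum_{j=a+1}^{J-2}2^j$ lies in $[1,2^J]$.

Project $g^{(J)}$ to an $(n',2^{J-2})$-generator. Apply Lemma 1 successively with $f=g^{(J-2)},g^{(J-3)},\dots,g^{(a+1)}$. The step using $g^{(j)}$ adds $2^j$ coordinates and reduces the seed length from $2^j$ to $2^{j-1}$. The result is an $(n,2^a)$-generator $g$ whose error is at most $E=2\sum_{a<j\le J}\delta_j$, for both $\ell$ and $\ell_=$.

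Choose $\iota:\mathbb F_2^n\to\{1,\dots,N\}$ with fibre sizes differing by at most one. For independent $v,v'$, the law of $(\iota(v),\iota(v'))$ is within $N2^{-n}\le1/\Delta$ of uniform in total variation. Hence $(I,I')=(\iota(v),\iota(g_\sigma v))$ satisfies, for every $\mathbf x$,

$$
\Big|\mathbb E\,\ell(x_I,x_{I'})-N^{-2}\sum_{i,j}\ell(x_i,x_j)\Big|\le E+1/\Delta.
$$

The same inequality for $\ell_=$ gives $\mathbb P(I=I')\le1/N+E+1/\Delta$.

Let $\mathcal D$ be the law of $\{I,I'\}$, with the mass of $\{I=I'\}$ moved to the pair $\{1,2\}$. Its size is at most $2^n\Delta\le2\Delta^2N$. The average over all $N^2$ ordered pairs is within $1/N$ of $\widehat U_N$. Therefore $\operatorname{err}_\ell(\mathcal D)\le2E+2/\Delta+2/N$. ∎

### A.3 The rank generator

Let $\mathbb F$ be a finite field of characteristic $2$ and size $q$. Let $V=\mathbb F^{m\times m'}$, where $8$ divides $m$ and $m'\ge2m$. The *rank generator* on $V$ is

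$$
v\mapsto v+AB,\qquad A\in\mathbb F^{m\times m/8},\quad B\in\mathbb F^{m/8\times m'}.
$$

It is additive. Its seed $(A,B)$ has $m(m+m')/8\le mm'/4$ entries. So when $|V|=2^{2^j}$, it is a $(2^j,2^{j-2})$-generator.

Fix $\alpha,\beta:V\to\mathcal X$. For $0\le r\le m$ define

$$
\Psi(r)=\mathbb E\,\ell(\alpha(v),\beta(v+M)),
$$

where $v$ is uniform and $M$ is an independent uniform matrix of rank $r$.

**Lemma 3.** *The error of the rank generator is at most $3q^{-m/2}+\sup_{\alpha,\beta}|\Psi(m/8)-\Psi(m)|$. Moreover, if $P\in GL_m(\mathbb F)$, $Q\in GL_{m'}(\mathbb F)$ and $v\in V$ are independent and uniform, then for all $X,Y\in V$,*

$$
\mathbb E\,\ell\big(\alpha(v+PXQ),\beta(v+PYQ)\big)=\Psi(\operatorname{rank}(X+Y)). \tag{5}
$$

*Proof.* The group $GL_m\times GL_{m'}$ acts transitively on the matrices of each rank. Thus $P(X+Y)Q$ is uniform among matrices of its rank. Also $v+PXQ$ is uniform and independent of $(P,Q)$. This proves (5).

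By the same invariance, $AB$ and a uniform element of $V$ are both uniform given their rank. A union bound over linear relations shows that a uniform $r\times r'$ matrix has rank below $r$ with probability at most $q^{r-r'}$. So $AB$ has rank $m/8$ except with probability at most $2q^{-7m/8}$. A uniform element of $V$ has rank $m$ except with probability at most $q^{-m}$. The first claim follows. ∎

## B Technical proofs

### B.1 Proof of Theorem 2

The next lemma writes every sign pattern using two ranks whose ratio does not depend on the length of the pattern.

**Lemma 4.** *Let $t\ge1$ be an integer, $k=2^t$ and $\nu=(4t)^{16t}$. There are square matrices $X_\xi$, $\xi\in\{\pm1\}^k$, and $Y_1,\dots,Y_k$ over $\mathbb F_2$, of order $7\nu/4$, such that*

$$
\operatorname{rank}(X_\xi+Y_i)=\frac{3\nu}2+\frac\nu4\,\mathbb I\{\xi_i=1\}.
$$

*Proof.* We first recall the construction of [20], in a cyclic form. A word in $\{1,\dots,8\}^{2t}$ agrees in at least $t$ positions with at most $\binom{2t}t8^t\le32^t$ words. A greedy choice therefore gives $k=64^t/32^t$ words, any two of which agree in fewer than $t$ positions. Encode each letter by an indicator vector of length $8$. This gives $u_1,\dots,u_k\in\{0,1\}^{16t}$ with $\langle u_i,u_i\rangle=2t$ and $0\le\langle u_i,u_j\rangle<t$ for $i\ne j$.

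Let $\Gamma=(\mathbb Z/4t\mathbb Z)^{16t}$, so that $|\Gamma|=\nu$. Computing inner products modulo $4t$, put

$$
A_i=\{z\in\Gamma:\langle u_i,z\rangle\in\{0,\dots,t-1\}\},\qquad B_i=A_i+u_i.
$$

Both sets have size $\nu/4$. On $B_i$, the inner product with $u_i$ lies in $\{2t,\dots,3t-1\}$. If $z\in A_i$ and $j\ne i$, then $\langle u_i,z+u_j\rangle\in\{0,\dots,2t-1\}$, so $z+u_j\notin B_i$.

Let $H_\xi$ be the $\Gamma\times\Gamma$ matrix whose $(z,z')$ entry is $1$ exactly when $z'-z=u_j$ for some $j$ with $\xi_j=1$. Its submatrix on $A_i\times B_i$ is a permutation matrix if $\xi_i=1$, and is zero otherwise.

For $S\subset\Gamma$, let $E_S$ be the matrix whose columns are the standard basis vectors indexed by $\Gamma\setminus S$. Define

$$
X_\xi=\begin{pmatrix}H_\xi&0\\0&0\end{pmatrix},\qquad
Y_i=\begin{pmatrix}0&E_{A_i}\\E_{B_i}^{\top}&0\end{pmatrix}.
$$

In $X_\xi+Y_i$, column operations with the upper right block clear the rows of $H_\xi$ outside $A_i$. Row operations with the lower left block clear its columns outside $B_i$. The rank is thus $3\nu/4+3\nu/4$ plus the rank of the submatrix on $A_i\times B_i$. ∎

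**Lemma 5.** *Let $\mathbb F=\mathbb F_2$, and let $m$ and $t$ be powers of two with $m\ge16(4t)^{16t}$. Then $|\Psi(m/8)-\Psi(m)|\le112\,\mathfrak R_{2^t}(\ell)$.*

*Proof.* Take $k,\nu$ as in Lemma 4, and an integer $r$ with $m/8\le r\le m-m/64$. Replace each matrix of that lemma by the direct sum of $m/(16\nu)$ copies of itself. Append a diagonal block of order $r-3m/32$, equal to the identity for $X_\xi$ and to zero for $Y_i$. The order is now $r+m/64\le m$, so we can pad with zeros to obtain elements of $V$. They satisfy

$$
\operatorname{rank}(X_\xi+Y_i)=r+\frac m{64}\,\mathbb I\{\xi_i=1\}.
$$

For uniform $\xi$, identity (5) gives

$$
\frac{\Psi(r+m/64)-\Psi(r)}2=\mathbb E_{P,Q,v}\,\mathbb E_\xi\,\frac1k\sum_{i=1}^k\xi_i\,\ell\big(\alpha(v+PX_\xi Q),\beta(v+PY_iQ)\big).
$$

Given $(P,Q,v)$, the second arguments do not depend on $\xi$, and the first argument does not depend on $i$. The inner expectation is therefore at most $\mathfrak R_k$. Since $-\xi$ has the same law as $\xi$, it is also at least $-\mathfrak R_k$. Each step of length $m/64$ thus costs at most $2\mathfrak R_k$, and $56$ steps lead from $m/8$ to $m$. ∎

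We now prove the theorem. If $N\le\Delta$, use all pairs. Otherwise, for $j>a$, let $g^{(j)}$ be the rank generator over $\mathbb F_2$ with $m=2^{\lfloor(j-1)/2\rfloor}$ and $m'=2^j/m$.

Let $t$ be the largest power of two with $4+16t\log_2(4t)\le\log_2m$. For suitable $a_0$ and $c$, it exists and satisfies $t\ge t_j$. Lemmas 3 and 5, applied to $\ell$ and to $\ell_=$, give

$$
\delta_j\le112\max\big(\mathfrak R_{2^{t_j}}(\ell),\,2^{-t_j/2}\big)+3\cdot2^{-m/2}.
$$

Apply Lemma 2. We have $2^{-m/2}\le2^{-t_j/2}$, and $4/\Delta$ is absorbed by the term $j=a+1$. This proves (3). ∎

### B.2 Proof of Theorem 1

**Part 1.** Suppose that $\gamma$-shattered sets had bounded size for every $\gamma$. The covering bound and Massart's lemma would give $\limsup_k\mathfrak R_k\le\delta$ for every $\delta>0$, a contradiction. So for some $\gamma>0$, arbitrarily large sets are $\gamma$-shattered.

Take a design of size $\bar n$ and error at most $\gamma/8$, and put $c_{ij}=w_{ij}-1/\bar N$. Let $A$ consist of the first $\lfloor N/2\rfloor$ indices and $B$ of the rest, so that $|A||B|\ge\bar N/2$. Choose a $\gamma$-shattered set $\{y_0\}\cup\{y_j:j\in B\}$.

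For each $i\in A$, choose $u_i^+$ and $u_i^-$ realizing opposite sign patterns on this set. We pick the pattern so that $f_i=\ell(u_i^+,\cdot)-\ell(u_i^-,\cdot)$ satisfies

$$
c_{ij}f_i(y_j)\ge2\gamma|c_{ij}|\quad(j\in B),\qquad f_i(y_0)\sum_{j\in B}c_{ij}\le0.
$$

Consider four configurations. On $A$ use either $(u_i^+)$ or $(u_i^-)$. On $B$ use either $(y_j)$ or the constant $y_0$. In the alternating sum of the four values of $\bar U_{\mathcal D}-\widehat U_N$, all pairs inside $A$ or inside $B$ cancel. Hence

$$
\frac\gamma2\ge\sum_{i\in A,\,j\in B}c_{ij}\big(f_i(y_j)-f_i(y_0)\big)\ge2\gamma\sum_{i\in A,\,j\in B}|c_{ij}|\ge2\gamma\Big(\frac12-\frac{\bar n}{\bar N}\Big).
$$

So $\bar n\ge\bar N/4$.

**Part 2.** Fix an integer $T\ge1$ and take $a=\lfloor\log_2\log_2N\rfloor-T$ in Theorem 2. The size is at most $2N^{1+2^{1-T}}$. The sum in (3) has at most $T+3$ terms, and each tends to zero as $N\to\infty$. Since $T$ is arbitrary, the claim follows.

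**Part 3.** The number of indices $j$ with $t_j=i$ is $O(\log(i+2))$. Under (2), the series in (3), extended to all $j>a_0$, therefore converges. Choose $a$ so that its tail is at most $\varepsilon/C$. This choice does not depend on $N$.

**Part 4.** A nonconstant symmetric loss has points $x,y$ with $\ell(x,y)\ne\ell(x,x)$. The polynomial

$$
F(\tau)=(1-\tau)^2\ell(x,x)+2\tau(1-\tau)\ell(x,y)+\tau^2\ell(y,y)
$$

has $F'(0)\ne0$. Fix $\tau\in(0,1/2)$ with $F(\tau)\ne F(0)$.

Suppose a design involves fewer than $N/2$ observations. Place all observations at $x$, then move $\lfloor\tau N\rfloor$ uninvolved ones to $y$. The estimate does not change, while $\widehat U_N$ changes by $F(\tau)-F(0)+o(1)$. Take $\varepsilon=|F(\tau)-F(0)|/3$. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

**The loss.** Let $\mathcal X$ be a disjoint union of pieces $(G,a)$, one for each $a\ge1$ and each finite graph $G$ of maximum degree below $2^{2^a}$. For connected vertices $x,y$ of the piece $(G,a)$, set

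$$
\lambda(x,y)=a+\big\lceil\log_2\max(1,\operatorname{dist}(x,y))\big\rceil,\qquad
\ell(x,y)=\min\Big(1,\sum_{a\le j<\lambda(x,y)}\eta_j\Big).
$$

For all other pairs set $\lambda=\infty$ and $\ell=1$. The loss vanishes on equal or adjacent vertices. The degree bound gives, for all $x$ and $h$,

$$
|\{y:\lambda(x,y)\le h\}|\le2^{2^h}. \tag{6}
$$

**Its complexity.** Let $k=4^h$ and fix $y_1,\dots,y_k$. By (6), at most $k2^{\sqrt k}$ points $x$ have $\lambda(x,y_i)\le h$ for some $i$.

Take any other $x$, and let $y_*$ be a nearest point to it among the $y_i$. If $y_i$ is connected to $x$, then $\operatorname{dist}(x,y_i)$ is within a factor $2$ of $\max(\operatorname{dist}(x,y_*),\operatorname{dist}(y_*,y_i))$. So $\lambda(x,y_i)$ and $\max(\lambda(x,y_*),\lambda(y_*,y_i))$ differ by at most one, and both exceed $h$. It follows that

$$
\big|\ell(x,y_i)-\max\big(\ell(x,y_*),\ell(y_*,y_i)\big)\big|\le\eta_h.
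$$

This also holds when $y_i$ is not connected to $x$, since both terms then equal $1$.

Round $\ell(x,y_*)$ to a multiple of $1/k$. Every vector $(\ell(x,y_i))_{i\le k}$ is then within $\eta_h+1/k$, in sup norm, of a fixed set of at most $k2^{\sqrt k}+k(k+1)$ vectors. Massart's lemma gives $\mathfrak R_k\le\eta_h+Ck^{-1/4}$.

**The lower bound.** View the pairs of $\mathcal D$ as a graph. The set $B$ of indices of degree below $2^{2^a}$ has size at least $0.9N$. Let $G$ be the graph induced on $B$.

Define $\mathbf x$ by sending $B$ to the corresponding vertices of the piece $(G,a)$. Define $\mathbf x'$ by sending all of $B$ to one vertex of that piece. In both, send the remaining indices to one fixed point of another piece. The two configurations give the same loss on every pair of $\mathcal D$, and on every pair not contained in $B$.

Inside $B$, all losses of $\mathbf x'$ vanish. By (6), each $i\in B$ has at least $0.8N$ partners $j\in B$ with $\lambda(x_i,x_j)>b$. Thus

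$$
\widehat U_N(\mathbf x)-\widehat U_N(\mathbf x')\ge0.72\min\Big(1,\sum_{j=a}^b\eta_j\Big).
$$

The error at one of the two configurations is at least half of this. ∎

**Proof of Corollary 1.** For a given size $\bar n$, let $a_N\ge1$ be minimal with $20\bar n/N<2^{2^{a_N}}$. Let $b_N$ be maximal with $2^{2^{b_N}}\le N/10$.

For part 1 take $\eta_j=1/j$. Error at most $1/4$ forces $\log((b_N+1)/a_N)\le3/4$, so $a_N\ge0.47(b_N+1)$. For large $N$ this gives

$$
\log_2(20\bar n/N)\ge2^{a_N-1}\ge\tfrac12\big(\log_2(N/10)\big)^{0.47},
$$

which implies the claim.

For part 2 take $\bar n=n(N)$. Then $b_N-a_N\to\infty$, so $b_N\ge a_N$ from some $N_0$ onwards. Put

$$
\eta_j=\sup\{1/(b_N-a_N+1):N\ge N_0,\ b_N\ge j\}.
$$

This sequence is nonincreasing and tends to $0$. It is at least $1/j$ for large $j$, so it is not summable. Finally $\sum_{j=a_N}^{b_N}\eta_j\ge1$ for $N\ge N_0$, so every design of size at most $n(N)$ has error at least $1/3$. ∎

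### B.4 Proof of Theorem 4

**Part 1.** We keep the matrices small and let the field grow. Let $h$ be the least power of two with $h^2\ge12d$, so that $h<7\sqrt d$. Put $m=16h$ and $m'=2m$, and work over a field $\mathbb F$ of characteristic $2$ and size $q$.

Write $\mu(z)=(1,z,\dots,z^{h-1})^\top$. For $H\in\mathbb F^{h\times h}$ and $(z,y)\in\mathbb F^2$, set

$$
X_H=\begin{pmatrix}I_h&0&0\\H&I_h&0\\0&0&0\end{pmatrix},\qquad
Y_{z,y}=\begin{pmatrix}0&0&\mu(z^h)\\0&0&0\\0&\mu(z)^\top&y\end{pmatrix},
$$

and $\varphi_H(z)=\mu(z)^\top H\mu(z^h)$. The Schur complement of the leading $2h\times2h$ block of $X_H+Y_{z,y}$ is $y+\varphi_H(z)$. Let $m/8=2h\le r<m$. Appending a block of order $r-2h$ and padding as in Lemma 5, we obtain elements of $V$ with

$$
\operatorname{rank}(X_H+Y_{z,y})=r+\mathbb I\{y\ne\varphi_H(z)\}.
$$

For a function $F:\mathbb F^2\to[0,1]$, define

$$
S_H(F)=\frac1q\sum_zF(z,\varphi_H(z))-\frac1{q^2}\sum_{z,y}F(z,y).
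$$

Put $F_x(z,y)=\ell(x,\beta(v+PY_{z,y}Q))$, and let $H$ be uniform. Applying (5) with $x=\alpha(v+PX_HQ)$ gives

$$
(1-1/q)\,|\Psi(r)-\Psi(r+1)|\le\mathbb E_{P,Q,v}\,\mathbb E_H\sup_x|S_H(F_x)|. \tag{7}
$$

Now $\varphi_H$ is a uniform polynomial of degree below $h^2$. Its values at any $12d$ or fewer distinct points are independent and uniform. For fixed $F$, the moment of order $12d$ of $S_H(F)$ is therefore the same as under full independence. Hence $\|S_H(F)\|_{12d}\le\sqrt{12d/q}$.

Fix $(P,Q,v)$ and round each $F_x$ up to multiples of $1/q$. This changes $S_H(F_x)$ by at most $1/q$. The rounded function is determined by comparisons with $q$ levels at $q^2$ points. By Sauer's lemma there are at most $(2q^3)^d$ such functions. Bounding their maximum through the sum of their moments gives

$$
\mathbb E_H\sup_x|S_H(F_x)|\le\frac1q+(2q^3)^{1/12}\sqrt{12d/q}\le5\sqrt d\,q^{-1/4}.
$$

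Sum (7) over the $14h$ values of $r$. By Lemma 3, the rank generator has error at most $10^3d\,q^{-1/4}$ for every loss of pseudo-dimension at most $d$, including $\ell_=$.

Put $q_j=2^{2^j/(2m^2)}$, so that $q_{j+1}=q_j^2$. Let $a$ be minimal with $q_a\ge(10^4d/\varepsilon)^4$. For $j>a$, the number $q_j$ is an integer power of two, and the rank generator over $\mathbb F_{q_j}$ is a $(2^j,2^{j-2})$-generator. Since $\sum_{j>a}q_j^{-1/4}\le q_a^{-1/4}$, Lemma 2 gives error at most $0.4\varepsilon+4/\Delta\le\varepsilon$.

By minimality of $a$, we have $\Delta=q_a^{2m^2}\le(10^4d/\varepsilon)^{16m^2}$, and $m^2=O(d)$. This gives the size bound. If $N\le\Delta$, use all pairs.

**Part 2.** Put $\Lambda=(100\varepsilon)^{-(s+1)/2}\ge1$. Suppose a design of size at most $\Lambda N$ has error at most $\varepsilon$. The set $B$ of indices of degree at most $20\Lambda$ has size at least $0.9N$. Let $G$ be the graph induced on $B$.

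Colour the edges of $G$ independently and uniformly with $K=\lceil3(20\Lambda)^{2/(s+1)}\rceil$ colours. A copy of $K_{s,s}$ is monochromatic with probability $K^{1-s^2}$. It shares an edge with fewer than $s^2(20\Lambda)^{2s-2}$ other copies. Since $es^23^{1-s^2}\le1$, the local lemma splits $G$ into $K_{s,s}$-free graphs $G_1,\dots,G_K$.

Let $o\in\mathcal X$ be a vertex with no neighbours. Sending every index to $o$ makes all losses equal to $1$. Compare this configuration with those that instead send $B$ to the copy of $G_i$, or to $*$. Writing $w(\cdot)$ for total weight and $|G_i|$ for the number of edges, we get

$$
w(G_i)\le2\varepsilon+\frac{|G_i|}{\bar N},\qquad w(G)\ge\frac1{\bar N}\binom{|B|}2-2\varepsilon.
$$

Summing over $i$ yields $2\varepsilon(K+1)\ge0.81-o(1)$. On the other hand,

$$
2\varepsilon(K+1)\le10\varepsilon(20\Lambda)^{2/(s+1)}\le20^{2/3}/10<0.74.
$$

This is a contradiction for large $N$. ∎

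### B.5 Proof of Proposition 1

Let $\bar n=\sum_e\bar\pi_e$. Choose $p=p(N)$ with $\bar n/\bar N=o(p)$ and $p=o(N^{-2/(s+1)})$. Call a pair *light* if $\bar\pi_e\le p$. At most $\bar n/p$ pairs are not light.

Let $G$ consist of the sampled light pairs that lie in no copy of $K_{s,s}$ made of sampled light pairs. Then $G$ is $K_{s,s}$-free. A given pair lies in at most $N^{2s-2}$ potential copies. By (4), each light pair $e$ satisfies

$$
\mathbb P(e\in\bar S\setminus G)\le\bar\pi_e\,N^{2s-2}p^{s^2-1}.
$$

Let $\mathbf x$ send the indices to the copy of $G$ in $\mathcal X$. The loss vanishes exactly on the pairs of $G$, so

$$
\mathbb E\,\bar U_{\mathcal D}(\mathbf x)=\sum_e\frac{\mathbb P(e\in\bar S\setminus G)}{\bar N\bar\pi_e}\le\frac{\bar n}{p\bar N}+\big(N^{2/(s+1)}p\big)^{s^2-1}\to0.
$$

Moreover $\mathbb E[1-\widehat U_N(\mathbf x)]=\mathbb E|G|/\bar N\le\bar n/\bar N\to0$. Markov's inequality gives both limits. ∎
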